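# Necessary and sufficient constraint qualifications for second-order conditions with a single Lagrange multiplier at degenerate points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when the weak and the strong second-order conditions, each with a single Lagrange multiplier, hold at a feasible point for every $C^2$ objective minimized there. For constraints with Lipschitz Hessians we give necessary and sufficient conditions of Abadie type, assuming no constraint qualification or error bound. The same characterizations hold for $C^2$ constraints satisfying Abadie's condition, but Hölder continuity of the Hessians alone is not enough. A characterization stated by Haeser and Ramos for the weak condition lacks a hypothesis, which we determine for all $C^2$ constraints. We also find the weakest qualifications expressed by the gradients and Hessians at the point, assuming for the weak condition that the critical subspace is nonzero. For equality constraints with Lipschitz Hessians, the admissible tangent cones are classified by varieties of minimal degree.

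**Keywords:** Nonlinear optimization, constraint qualifications, second-order optimality conditions, abnormal multipliers.

**Mathematics Subject Classification** 90C30 · 90C46

## 1 Introduction

We consider the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^2$. Its feasible set is $\Omega$.

The weak and strong second-order optimality conditions (WSOC and SSOC) ask for one multiplier whose Lagrangian Hessian is positive semidefinite on the critical subspace and on the critical cone, respectively. Call a feasible point *WSOC-qualified* if WSOC holds there for every $C^2$ objective having it as a local minimizer, and define *SSOC-qualified* likewise. At first order, Gould and Tolle [12] showed that the corresponding property is Guignard's constraint qualification (CQ).

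The Mangasarian–Fromovitz CQ (MFCQ) does not guarantee WSOC [4, 6]. It does so together with the weak constant rank condition (WCR) [3], or when the rank of the active gradients increases locally by at most one [17]. Andreani, Haeser, da Rosa and Silveira [2] recently weakened MFCQ in the latter result and gave new rank conditions for SSOC. Other sufficient conditions appear in [1]. Second-order Abadie and Guignard conditions go back to Kawasaki [16], whose multipliers depend on the direction.

The closest work is that of Haeser and Ramos [14]. They state that a point is WSOC-qualified exactly when an inclusion $N_2\subseteq L_{2,W}^\circ$ holds [14, Theorem 3.1]. Since $N_2$ collects the derivatives of all objectives minimized at the point, they also propose sufficient conditions built from tangent sets. They derive the Abadie-type equality $T_{2,W}=L_{2,W}$ from MFCQ and WCR [14, Theorem 3.2], and a Guignard-type equality for SSOC from the relaxed constant rank CQ [14, Proposition 3.2].

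We obtain exact versions of these results, including at points where Abadie's CQ fails.

1. The inclusion $N_2\subseteq L_{2,W}^\circ$ does not imply WSOC (Example 3.1). Theorem 3.1 gives the missing condition for arbitrary $C^2$ constraints.
2. If the Hessians are Lipschitz or Abadie's CQ holds, qualified points are characterized by a first-order condition, a spanning condition and Abadie-type equalities (Theorems 3.2 and 3.3). Thus Abadie-type equalities are *necessary* at second order, unlike at first order.
3. Theorem 3.4 gives the weakest CQs that depend only on the gradients and Hessians at the point. For WSOC it assumes a nonzero critical subspace.
4. Theorem 3.5 classifies the qualified systems of equations with nonzero critical subspace, under the hypothesis of item 2. It rests on a theorem of Blekherman, Sinn and Velasco [9].

Section 2 contains definitions and auxiliary results, Section 3 the characterizations, and Section 4 final remarks. Two lemmas are proved in the appendices.

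**Notations:** We write $Wd^2=\langle d,Wd\rangle$ for $W\in\mathrm{Sym}(n)$. "$W\preceq W'$ on $G$" means $Wd^2\le W'd^2$ for all $d\in G$. The polar of a cone $G$ is $G^\circ$. We repeatedly use that if finitely many closed sets cover a nonempty open set, then one of them contains a nonempty open subset of it.

## 2 Second-order Conditions and Qualified Points

We place the feasible point at the origin and discard the inactive constraints. Put $c=(h,g)$, $K=\{0\}^m\times\mathbb R^p_-$, $J=c'(0)$, and

$$H(y)=\sum_i y_i\nabla^2c_i(0),\qquad c''[Z]=\big(\langle\nabla^2c_i(0),Z\rangle\big)_i .$$

For $y\in K^\circ$, Taylor's formula gives

$$\langle J^Ty,x\rangle+\tfrac12H(y)x^2\le o(\|x\|^2),\qquad x\in\Omega. \tag{2}$$

Let $T_1$ be the Bouligand tangent cone to $\Omega$ at $0$, let $L_1=\{d:Jd\in K\}$, and let $S=\ker J$ be the critical subspace. Abadie's CQ is $T_1=L_1$, and Guignard's CQ is $T_1^\circ=L_1^\circ$. Set $\Lambda(w)=\{y\in K^\circ:J^Ty=w\}$.

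**Definition 2.1.** *WSOC holds for $f$ if $\nabla^2f(0)+H(y)\succeq0$ on $S$ for some $y\in\Lambda(-\nabla f(0))$. SSOC holds if the same is true with $S$ replaced by $L_1\cap\nabla f(0)^\perp$.*

The second-order normal cone is

$$N_2=\{(w,W):\ \langle w,x\rangle+\tfrac12Wx^2\le o(\|x\|^2)\text{ for }x\in\Omega\}.$$

It consists exactly of the pairs $(-\nabla f(0),-\nabla^2f(0))$ for which $f$ is $C^2$ and has a local minimum on $\Omega$ at $0$; see [13] and [14, Theorem 2.1].

For a face $F$ of $L_1$, let $I_F=\{i:\nabla c_i(0)\perp F\}$ and

$$Y_F=\{y\in K^\circ:J^Ty\perp F\}=\{y\in K^\circ:y_i=0\text{ for }i\notin I_F\},$$

$$\mathcal K_F=\{(J^Ty,W):\ y\in Y_F,\ W\preceq H(y)\text{ on }F\}.$$

The smallest face is $S$. Consider the following properties.

- **(K)** If $(w,W)\in N_2$, then $w\in L_1^\circ$.
- **(P$_F$)** If $(w,W)\in N_2$ and $w\perp F$, then $(w,W)\in\mathcal K_F$.

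Property (K) says that proximal normals lie in $L_1^\circ$, that is, the KKT conditions hold for all $C^2$ objectives minimized at $0$. Guignard's CQ implies it.

**Proposition 2.1.** *The origin is WSOC-qualified if and only if (K) and (P$_S$) hold. It is SSOC-qualified if and only if (K) holds and (P$_F$) holds for every face $F$.*

*Proof.* Use the description of $N_2$. Every $w\in L_1^\circ$ is orthogonal to $S$, and $L_1\cap w^\perp$ is the largest face orthogonal to $w$. Moreover, $\Lambda(w)\subseteq Y_F$ whenever $w\perp F$. □

### 2.1 Preliminaries and Auxiliary Results

Let $\mathcal A=\Lambda(0)$ be the cone of abnormal multipliers, with generators $a^1,\dots,a^q$. MFCQ means $\mathcal A=\{0\}$. Every nonempty $\Lambda(w)$ is the sum of a polytope and $\mathcal A$. Put

$$D=\{d\in L_1:H(a)d^2\le0\ \ \forall a\in\mathcal A\},\qquad \Delta_F=\{\pm d:\ d\in D\cap F,\ \|d\|=1\}.$$

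By (2), $T_1\subseteq D$.

A vector $w\in L_1^\circ$ *exposes* $F$ if $L_1\cap w^\perp=F$. Every face has such a vector. On $\Omega$ we have $\operatorname{dist}(Jx,K)=O(\|x\|^2)$ and $\langle w,x\rangle\le O(\|x\|^2)$. Hoffman's bound for $F=\{x:Jx\in K,\ \langle w,x\rangle\ge0\}$ therefore gives $\kappa>0$ with

$$\operatorname{dist}(x,F)\le-\kappa\langle w,x\rangle+O(\|x\|^2),\qquad x\in\Omega. \tag{3}$$

**Lemma 2.1.** *If $y\in\Lambda(w)$ and $Q\preceq0$ on $T_1\cap w^\perp$, then $(w,H(y)+Q)\in N_2$.*

*Proof.* Let $x\to0$ in $\Omega$ with $x/\|x\|\to d$. Then $\langle w,d\rangle\le0$. If this inequality is strict, the linear term dominates. Otherwise $Qd^2\le0$, and (2) applies. □

**Lemma 2.2.** *Let $F$ be a face, and let $G$ be a convex cone generated by finitely many vectors of $T_1\cup-T_1$. Then $\{(J^Ty,W):y\in Y_F,\ W\preceq H(y)\text{ on }G\}$ is closed.*

The proof is in Appendix A. Call a face $F$ *spanned* if $\operatorname{span}(T_1\cap F)=\operatorname{span}F$.

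**Corollary 2.1.** *If $S$ is spanned, then $\mathcal K_S$ is closed. If all faces of dimension at most $\dim S+1$ are spanned, then every face $F$ is spanned and every $\mathcal K_F$ is closed.*

*Proof.* Take a basis of $S$ in $T_1$, together with its negatives. For the second assertion, add one vector of $T_1\setminus S$ from each face of dimension $\dim S+1$ contained in $F$. These vectors generate $F$. □

The next lemma, proved in Appendix B, gives an error bound for the quadratic system defining $D\cap F$ near suitable directions.

**Lemma 2.3.** *Suppose that, for every $Q\in\mathrm{Sym}(n)$,*

$$Q\preceq0\text{ on }D\cap F\quad\Longrightarrow\quad Q\preceq H(a)\text{ on }F\text{ for some }a\in\mathcal A. \tag{4}$$

*Let $O\subseteq F$ be a nonempty relatively open subset of $\Delta_F$. Then there are $d\in O$ and $\kappa>0$ such that all unit vectors $u$ near $d$ satisfy*

$$\operatorname{dist}(u,\Delta_F)\le\kappa\Big(\operatorname{dist}(u,F)+\sum_\ell\max\{0,H(a^\ell)u^2\}\Big). \tag{5}$$

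## 3 Necessary and Sufficient Constraint Qualifications

The second-order tangent set $T_2(d)$ consists of the limits of vectors $z^k$ with $t_kd+\frac12t_k^2z^k\in\Omega$ for some $t_k\downarrow0$. For a face $F$ we define a tangent cone and its linearization:

$$\mathcal T_F=\overline{\operatorname{cone}}\Big(\{(z,dd^T):d\in T_1\cap F,\ z\in T_2(d)\}\ \cup\ \big((L_1-F)\times\{0\}\big)\Big),$$

$$\mathcal L_F=\big\{(z,Z):\ Jz+c''[Z]\in Y_F^\circ,\ \ Z\in\overline{\operatorname{cone}}\{dd^T:d\in F\}\big\}.$$

Here $\overline{\operatorname{cone}}$ is the closed convex conic hull. The cone $\mathcal L_S$ is the cone $L_{2,W}$ of [14]. A direct computation gives $\mathcal K_F^\circ=\mathcal L_F$. Together with Taylor's formula, this yields

$$\mathcal T_F\subseteq\mathcal L_F,\qquad \mathcal L_F^\circ=\operatorname{cl}\mathcal K_F. \tag{6}$$

Several necessity statements use the following hypothesis.

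**Assumption (A).** *Either Abadie's CQ holds, or*

$$c(x)=Jx+\tfrac12c''[xx^T]+O(\|x\|^3). \tag{7}$$

Estimate (7) holds for all constraints with locally Lipschitz Hessians. It implies

$$H(a)x^2\le O(\|x\|^3),\qquad x\in\Omega,\ a\in\mathcal A. \tag{8}$$

We first show that qualification forces the small faces to be spanned.

**Lemma 3.1.** *Let $\dim F\le\dim S+1$, and assume (P$_F$).*

*(a) If a quadratic form $Q$ vanishes on $\operatorname{span}(T_1\cap F)$, then $Q\preceq H(a)$ on $F$ for some $a\in\mathcal A$.*

*(b) If (K) and (A) also hold, then $F$ is spanned.*

*Proof.* The set $V=F\cup-F$ is a subspace. Let $d_1,\dots,d_r\in T_1\cap F$ be a basis of $V'=\operatorname{span}(T_1\cap F)$, and let $w$ expose $F$.

(a) The linear function $y\mapsto\sum_iH(y)d_i^2$ is nonpositive on $\mathcal A$, so it attains its maximum over $\Lambda(w)$ at some $y^0$. Let $P$ be the orthogonal projector onto $V'^\perp$. By Lemma 2.1 and (P$_F$), for each $t>0$ there is $y^t\in\Lambda(w)$ with

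$$M_t:=H(y^t-y^0)-t(Q+P)\succeq0\quad\text{on }V.$$

The choice of $y^0$ gives $\sum_iM_td_i^2\le0$. Hence the bilinear form $M_t$ vanishes on $V'\times V$. Thus $(y^t,t)$ lies in the polyhedron

$$\{(y,t)\in\Lambda(w)\times\mathbb R_+:\ H(y-y^0)-tQ\text{ vanishes on }V'\times V\}.$$

Write $(y^t,t)$ as a uniformly bounded vector plus a recession direction $(a^t,s_t)$. Then $a^t\in\mathcal A$, $s_t=t+O(1)$, and $H(a^t)-s_tQ$ vanishes on $V'\times V$. On $V\cap V'^\perp$ this form is at least $(t-O(1))I$. So $a=a^t/s_t$ works for large $t$.

(b) This is clear under Abadie's CQ, so assume (7). Let $e\in V\cap V'^\perp$. Apply (a) to the $2n$ forms $x\mapsto\pm\langle e,x\rangle x_i$. Projecting $x$ onto $V$ and using (8), we obtain

$$|\langle e,x\rangle|\,\|x\|_\infty\le O(\|x\|^3)+O\big(\|x\|\operatorname{dist}(x,V)\big),\qquad x\in\Omega.$$

By (3), there is $\gamma>0$ with $\langle\gamma w\pm e,x\rangle\le O(\|x\|^2)$ on $\Omega$. Property (K) gives $\gamma w\pm e\in L_1^\circ$. Since $w\perp F$, it follows that $e\perp F$, so $e=0$. □

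Next we localize (P$_F$) to single directions. Let $w$ expose $F$, and fix $W\in\mathrm{Sym}(n)$. For $x\ne0$ and unit $d$, put

$$\psi(x)=\frac{2\langle w,x\rangle+Wx^2}{\|x\|^2},\qquad \theta(d)=\limsup_{\substack{\Omega\ni x\to0\\ x/\|x\|\to d}}\psi(x),\qquad \varphi(d)=\inf_{y\in\Lambda(w)}(W-H(y))d^2.$$

Up to a sign and the term $Wd^2$, the function $\theta$ is the second subderivative of the indicator of $\Omega$ [20, Chapter 13]. It is upper semicontinuous and equals $-\infty$ outside $T_1\cap F$. Moreover, $(w,W)\in N_2$ if and only if $\theta\le0$.

On $\Delta_F$, adding an element of $\mathcal A$ to $y$ cannot decrease $(W-H(y))d^2$. So there $\varphi$ is a minimum of finitely many quadratic forms, and is finite and continuous.

**Lemma 3.2.** *If (P$_F$) holds, then $\max\{\theta(d),\theta(-d)\}=\varphi(d)$ for all $d\in\Delta_F$.*

*Proof.* By (2), $\theta\le\varphi$ on $\Delta_F$, so $\theta$ is bounded above. Let $\gamma$ be a real number greater than both $\theta(d)$ and $\theta(-d)$. By upper semicontinuity, for large $\rho$ we have $\theta(u)\le\gamma+\rho(1-\langle d,u\rangle^2)$ on the unit sphere. Hence

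$$\big(w,\ W-\gamma I-\rho(I-dd^T)\big)\in N_2.$$

Applying (P$_F$) and evaluating at $\pm d$ gives $\varphi(d)\le\gamma$. □

The sequences defining $\theta(d)$ need not follow parabolas, and $T_2(d)$ may be empty. The main step is to find parabolic sequences in nearby directions by Baire's theorem.

**Lemma 3.3.** *Assume that (K) holds and $\mathcal K_F$ is closed.*

*(a) The equality $\mathcal T_F=\mathcal L_F$ implies (P$_F$).*

*(b) Property (P$_F$) implies (4).*

*(c) Under (A), property (P$_F$) implies $\mathcal T_F=\mathcal L_F$.*

*Proof.* (a) Let $(w,W)\in N_2$ with $w\perp F$. By (K), $w\in(L_1-F)^\circ$. The definition of $N_2$ gives $\langle w,z\rangle+Wd^2\le0$ for $d\in T_1\cap F$ and $z\in T_2(d)$. So $(w,W)\in\mathcal T_F^\circ=\mathcal L_F^\circ=\mathcal K_F$.

(b) Let $w^*$ expose $F$, let $y^*\in\Lambda(w^*)$, and let $Q\preceq0$ on $D\cap F$. By Lemma 2.1, $(w^*,H(y^*)+tQ)\in\mathcal K_F$ for all $t>0$. Dividing by $t$ and letting $t\to\infty$ gives $(0,Q)\in\mathcal K_F$, which is (4).

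(c) By (6), it suffices to prove $\mathcal T_F^\circ\subseteq\mathcal K_F$. Let $(w,W)\in\mathcal T_F^\circ$, so that $w\in L_1^\circ\cap F^\perp$. Adding $\varepsilon(w^*,H(y^*))$ keeps the pair in $\mathcal T_F^\circ$. As $\mathcal K_F$ is closed, we may therefore assume that $w$ exposes $F$. By (P$_F$), it remains to prove $(w,W)\in N_2$.

Suppose not. Then $\theta$ is positive somewhere, so $\varphi>2\delta$ on a nonempty relatively open subset of $\Delta_F$, for some $\delta>0$. By Lemma 3.2, the closed sets $\{d:\theta(d)\ge2\delta\}$ and $\{d:\theta(-d)\ge2\delta\}$ cover this subset. Since $\Delta_F$ is symmetric, there is a nonempty relatively open $O\subseteq\Delta_F$ on which $\theta\ge2\delta$. In particular, $O\subseteq F$.

If $x\in\Omega$ and $\psi(x)>0$, then (3) gives $\operatorname{dist}(x/\|x\|,F)=O(\|x\|)$. We claim that, after shrinking $O$, there is $R>0$ such that

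$$\operatorname{dist}(x/\|x\|,\Delta_F)<R\|x\| \tag{9}$$

for all small $x\in\Omega\setminus\{0\}$ with $\psi(x)>0$ and $x/\|x\|$ in a neighborhood of $O$. Under Abadie's CQ this holds because $D\cap F=F$. Under (7) it follows from (b), Lemma 2.3 and (8).

Now set

$$G_k=\Big\{u\in O:\ \exists x\in\Omega,\ \ 0<\|x\|<\tfrac1k,\ \ \psi(x)>\delta,\ \ \big\|x/\|x\|-u\big\|<R\|x\|\Big\}.$$

Each $G_k$ is open in $O$. It is also dense. Indeed, for $u\in O$ there are feasible $x^l\to0$ with $x^l/\|x^l\|\to u$ and $\psi(x^l)>\delta$. The points of $\Delta_F$ nearest to $x^l/\|x^l\|$ converge to $u$, and by (9) they eventually lie in $G_k$.

The space $O$ is locally compact, so Baire's theorem gives $u\in\bigcap_kG_k$. The corresponding feasible points have the form

$$x^k=t_ku+\tfrac12t_k^2z^k,\qquad t_k=\|x^k\|\to0,\quad \|z^k\|<2R.$$

A cluster point $z$ of $(z^k)$ belongs to $T_2(u)$. Since $w\perp u$, the inequalities $\psi(x^k)>\delta$ give $\langle w,z\rangle+Wu^2\ge\delta$. This contradicts $(w,W)\in\mathcal T_F^\circ$. □

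### 3.1 The Weakest Constraint Qualification for WSOC

We recall the tangent objects of [14]. The projective cone $T_2^{proj}(d)$ consists of the limits $(z,r)$ of pairs $(z^k,r_k)$, $r_k>0$, such that $t_kd+\frac{t_k^2}{2r_k}z^k\in\Omega$ with $t_k\downarrow0$ and $t_k/r_k\to0$. The cone $T_{2,W}$ is the closed convex cone generated by $T_1\times\{0\}$ and the pairs $(z,rdd^T)$ with $(z,r)\in T_2^{proj}(d)$.

In [14], $d$ ranges over the largest subspace of $T_1$, which need not exist when $T_1$ is nonconvex. We let $d$ range over $T_1\cap S$. The two conventions agree under Abadie's CQ, and also in the following example.

**Example 3.1.** In $\mathbb R^3$, let $g_1=-x_3$ and $g_2=x_1^2-x_2x_3$. Then $T_1=\Omega$ and $S=\{x_3=0\}$. The cone $T_1$ contains $\pm e_2$ and all vectors $(s,s^2,1)$, so Guignard's CQ holds. We have $T_1\cap S=\mathbb Re_2\subseteq\Omega$ and

$$L_{2,W}=\{(z,\tau e_2e_2^T):z_3\ge0,\ \tau\ge0\}.$$

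Hence $T_{2,W}=L_{2,W}$ and $N_2\subseteq L_{2,W}^\circ$.

On $\Omega$ we have $(x_1x_2)^2\le x_3|x_2|^3$. So the $C^2$ function $f=x_3+x_1x_2+|x_2|^3$ is minimized at $0$. For every multiplier, its Lagrangian Hessian on $S$ is the indefinite form $2d_1d_2+2y_2d_1^2$. Thus WSOC fails.

This disproves the "if" part of [14, Theorem 3.1]. The argument there identifies $L_{2,W}^\circ$ with $\mathcal K_S$, whereas (6) involves a closure. The exact statement is the following.

**Theorem 3.1.** *For arbitrary $C^2$ constraints, the origin is WSOC-qualified if and only if both of the following hold:*

1. *$N_2\subseteq L_{2,W}^\circ$;*
2. *every quadratic form $Q$ vanishing on $\operatorname{span}(T_1\cap S)$ satisfies $Q\preceq H(a)$ on $S$ for some $a\in\mathcal A$.*

*Proof.* Necessity follows from Proposition 2.1, (6) and Lemma 3.1(a). For sufficiency we show that $\mathcal K_S$ is closed.

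Let $\Pi$ be the orthogonal projector onto $V'=\operatorname{span}(T_1\cap S)$. Suppose that $B=W-H(y)\preceq0$ on $V'$. Then $B\preceq B-\Pi B\Pi\preceq H(a)$ on $S$ for some $a\in\mathcal A$, so $W\preceq H(y+a)$ on $S$. Hence $\mathcal K_S$ is the cone of Lemma 2.2 with $F=S$ and $G=V'$. □

Our main result replaces these conditions by conditions on tangent sets.

**Theorem 3.2.** *Assume (A). The origin is WSOC-qualified if and only if*

$$\text{(K) holds},\qquad \operatorname{span}(T_1\cap S)=S,\qquad \mathcal T_S=L_{2,W}.$$

*These conditions are sufficient without (A).*

*Proof.* If the conditions hold, then $\mathcal K_S$ is closed by Corollary 2.1, and Lemma 3.3(a) gives (P$_S$). Conversely, assume (K) and (P$_S$). By Lemma 3.1(b), $S$ is spanned. So $\mathcal K_S$ is closed, and Lemma 3.3(c) applies. Proposition 2.1 concludes the proof. □

**Corollary 3.1.** *Assume (A) and Guignard's CQ. The following are equivalent:*

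1. *the origin is WSOC-qualified;*
2. *$S$ is spanned and $T_{2,W}=L_{2,W}$;*
3. *$S$ is spanned and $T_{2,W}^\circ=L_{2,W}^\circ$;*
4. *$S$ is spanned and $N_2\subseteq L_{2,W}^\circ$.*

*In particular, for $C^2$ constraints satisfying Abadie's CQ, the equality $T_{2,W}=L_{2,W}$ holds if and only if the origin is WSOC-qualified.*

*Proof.* Guignard's CQ and Taylor's formula give $\mathcal T_S\subseteq T_{2,W}\subseteq L_{2,W}$. So item 1 implies item 2, which implies item 3.

If $(w,W)\in N_2$, then $w\in T_1^\circ=L_1^\circ$, so $w\perp S$. Inserting the sequences that define $T_2^{proj}(d)$ into the definition of $N_2$ gives $(w,W)\in T_{2,W}^\circ$. Thus item 3 implies item 4. Finally, item 4 implies item 1 by Theorem 3.1. □

MFCQ and WCR imply Abadie's CQ and WSOC [3], so the corollary contains [14, Theorem 3.2]. It gives the same conclusion under the rank-plus-one hypotheses of [17] and [2, Theorem 3.7], and indeed under any hypothesis implying Abadie's CQ and WSOC for all objectives.

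**Example 3.2.** The exponent in (7) cannot be lowered. Let $0<\alpha<1$ and $h=x_1x_2-|x_1|^{2+\alpha}$ on $\mathbb R^2$. The Hessian of $h$ is $\alpha$-Hölder, and $T_1$ is the union of the two axes. Every $(w,W)\in N_2$ has $w=0$ and $W_{11},W_{22}\le0$. The multiplier $y=W_{12}$ therefore gives WSOC and SSOC.

However, $T_2(\pm e_1)=\emptyset$, and $r=0$ on $T_2^{proj}(\pm e_1)$. So the pair $(0,e_1e_1^T)\in L_{2,W}$ lies neither in $\mathcal T_S$ nor in $T_{2,W}$.

### 3.2 The Weakest Constraint Qualification for SSOC

For SSOC, the same conditions are imposed on each of the finitely many faces of $L_1$.

**Theorem 3.3.** *Assume (A). The origin is SSOC-qualified if and only if (K) holds and every face $F$ of $L_1$ is spanned and satisfies $\mathcal T_F=\mathcal L_F$. These conditions are sufficient without (A).*

*Proof.* Sufficiency follows from Corollary 2.1, Lemma 3.3(a) and Proposition 2.1. At an SSOC-qualified point, Lemma 3.1(b) shows that all faces of dimension at most $\dim S+1$ are spanned. By Corollary 2.1, all faces are spanned and all $\mathcal K_F$ are closed. Now apply Lemma 3.3(c). □

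Following [14], let $K_2^S$ be the set of pairs $(w,W)$ such that $W\preceq H(y)$ on $L_1\cap w^\perp$ for some $y\in\Lambda(w)$. Let $[T_1,T_2^{proj}]$ be the set of pairs with $w\in T_1^\circ$ and

$$\langle w,z\rangle+rWd^2\le0\quad\text{for all } d\in T_1\cap w^\perp,\ (z,r)\in T_2^{proj}(d).$$

**Corollary 3.2.** *Assume (A) and Guignard's CQ. The origin is SSOC-qualified if and only if $K_2^S=[T_1,T_2^{proj}]$. In that case both sets equal $N_2$.*

*Proof.* Lemma 2.1 and [14, Theorem 2.2] give $K_2^S\subseteq N_2\subseteq[T_1,T_2^{proj}]$, and qualification means $N_2\subseteq K_2^S$. This proves sufficiency.

Conversely, let $(w,W)\in[T_1,T_2^{proj}]$. Then $w\in L_1^\circ$, and $(w,W)\in\mathcal T_F^\circ$ for $F=L_1\cap w^\perp$. At a qualified point $\mathcal T_F^\circ=\mathcal K_F$, so $(w,W)\in K_2^S$. □

The relaxed constant rank CQ implies Abadie's CQ and SSOC, so this contains [14, Proposition 3.2].

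### 3.3 Constraint Qualifications Based on Derivatives at the Point

Call the origin *robustly* qualified if it is qualified for every $C^2$ constraint mapping with the same value, Jacobian and Hessians at $0$ as $c$. This is the weakest CQ that can be expressed in terms of those data.

A direction $d\in D\cap F$ is *$F$-regular* if, for each nonzero $a\in\mathcal A$, there is $e\in F$ with $\langle H(a)d,e\rangle<0$. This adapts the 2-regularity of Tret'yakov and Avakov (see [7]) to a face. Consider the following conditions.

- **(R1)** $\mathcal L_F$ is the closed convex conic hull of its elements $(z,dd^T)$ with $d\in F$.
- **(R2)** $D\cap F$ spans $\operatorname{span}F$.
- **(R3)** For every nonzero $d\in D\cap F$, either $d$ or $-d$ is a limit of $F$-regular directions.

They involve only $J$ and the Hessians at $0$. Condition (R1) is a form of the rank-one generation property studied in [5]. Under MFCQ, (R2) and (R3) are automatic.

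**Theorem 3.4.** *The origin is robustly SSOC-qualified if and only if (R1)–(R3) hold for every face $F$. If $S\neq\{0\}$, it is robustly WSOC-qualified if and only if (R1)–(R3) hold for $F=S$.*

*Proof. Sufficiency.* Let $c$ be any $C^2$ mapping with the given derivatives. Let $d\ne0$ be $F$-regular, and let $(z,dd^T)\in\mathcal L_F$. On $\operatorname{span}F\times\mathbb R^n$ define

$$\Phi_t(u,\zeta)_i=\begin{cases}2t^{-2}c_i(tu+\frac12t^2\zeta),&i\in I_F,\\ t^{-1}c_i(tu+\frac12t^2\zeta),&i\notin I_F.\end{cases}$$

As $t\downarrow0$, these mappings and their first derivatives converge locally uniformly. The limit $\Phi_0$ has components $\langle\nabla c_i(0),\zeta\rangle+\nabla^2c_i(0)u^2$ and $\langle\nabla c_i(0),u\rangle$, respectively.

The system $\Phi_0\in K$ satisfies MFCQ at its solution $(d,z)$. To see this, let $y\in K^\circ$ annihilate the derivative, and let $a$ be the part of $y$ supported on $I_F$. Differentiation in $\zeta$ gives $a\in\mathcal A$. Differentiation in $u$ gives

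$$2\langle H(a)d,e\rangle=-\sum_{i\notin I_F}y_i\langle\nabla c_i(0),e\rangle\ge0,\qquad e\in F.$$

Regularity gives $a=0$. Taking $e$ in the relative interior of $F$ then gives $y=0$.

By Robinson's stability theorem [18], a solution satisfying MFCQ persists under $C^1$-small perturbations. Hence there are $d_t\to d$ in $\operatorname{span}F$ and $z_t\to z$ with $td_t+\frac12t^2z_t\in\Omega$. Thus $d\in T_1$, and

$$\langle w,z\rangle+Wd^2\le0\qquad\text{whenever }(w,W)\in N_2,\ w\perp F. \tag{10}$$

By (R2) and (R3), the faces under consideration are spanned, so their cones $\mathcal K_F$ are closed.

We next check (K). The $S$-regular directions form a symmetric set, so $T_1$ contains a basis of $S$ and its negatives. In the SSOC case, the proof of Corollary 2.1 now shows that $T_1$ generates $L_1$. In the WSOC case, every $(w,W)\in N_2$ has $w\perp S$. Since $S\ne\{0\}$, there is a nonzero $S$-regular direction. Then (10) bounds $\langle w,\cdot\rangle$ above on a nonempty polyhedron with recession cone $L_1$, so $w\in L_1^\circ$.

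Here we used that, by Farkas' lemma, for $d\in F$ the polyhedron $\{z:(z,dd^T)\in\mathcal L_F\}$ is nonempty exactly when $d\in D$. By Hoffman's bound it depends continuously on $dd^T$. So (R3) extends (10) to all nonzero $d\in D\cap F$, and (K) covers $d=0$. Condition (R1) now gives $(w,W)\in\mathcal L_F^\circ=\mathcal K_F$, which is (P$_F$).

*Necessity.* The Taylor polynomial $\hat c(x)=Jx+\frac12c''[xx^T]$ satisfies (7). Applied to $\hat c$, Theorem 3.2 or 3.3 gives (R1) and (R2), and Lemma 3.3(b) gives (4).

Suppose that (R3) fails. Then there is a nonempty relatively open $O\subseteq\Delta_F$ such that $O\cup-O$ contains no $F$-regular direction. After shrinking and a sign change, $O\subseteq F$, and either $-O\subseteq F$ or $(-O)\cap F=\emptyset$.

For each $v\in O$ there is $a\in\mathcal A$ with $\|a\|_\infty=1$ and $\langle H(a)v,e\rangle\ge0$ for all $e\in F$. For each signed coordinate vector $\xi$, the set of $v$ admitting such an $a$ with $\langle a,\xi\rangle=1$ is closed. Shrinking $O$, we may therefore use a single vector $\xi^+$ for all $v\in O$. By Lemma 2.3, we may also assume (5) near $O$. If $-O\subseteq F$, do the same for $-O$, obtaining $\xi^-$. Otherwise put $\xi^-=0$.

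Fix $d\in O$, and choose a smooth mapping $\xi$ on the unit sphere that equals $\xi^\pm$ near $\pm d$. Then

$$\tilde c(x)=\hat c(x)+\|x\|^{5/2}\,\xi(x/\|x\|)$$

is $C^2$ and has the prescribed derivatives, so it satisfies (P$_F$). Apply Lemma 3.2 to $\tilde c$ with $W=0$. One of $\theta(\pm d)$ is finite, and the corresponding direction lies in $F$. By the symmetry of the construction, we may assume that it is $d$.

There are thus points $x\to0$, feasible for $\tilde c$, with $u=x/\|x\|\to d$ and $\psi(x)$ bounded below. By (3), $\operatorname{dist}(u,F)=O(\|x\|)$. Feasibility gives $H(a^\ell)u^2\le O(\|x\|^{1/2})$. By (5), there is $v\in O$ with $\|u-v\|=O(\|x\|^{1/2})$. The multiplier $a$ associated with $v$ satisfies

$$H(a)u^2=2\langle H(a)v,u\rangle-H(a)v^2+H(a)(u-v)^2\ge-O(\|x\|).$$

For small $x$ we reach the contradiction

$$0\ge\frac{\langle a,\tilde c(x)\rangle}{\|x\|^2}=\tfrac12H(a)u^2+\|x\|^{1/2}>0.\qquad\square$$

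**Example 3.3.** Let $n\ge2$, and consider $C^2$ constraints $-x_ix_j+o(\|x\|^2)\le0$ for $1\le i<j\le n$. Here $L_1=S=\mathbb R^n$ and $D=\mathbb R^n_+\cup-\mathbb R^n_+$, so Abadie's CQ fails. Positive vectors are regular, so (R2) and (R3) hold. Condition (R1) says that every doubly nonnegative matrix of order $n$ is completely positive, which is true exactly for $n\le4$ [8]. The origin is therefore robustly qualified, for either condition, exactly when $n\le4$.

### 3.4 Equality Constraints

Let $p=0$, so that $L_1=S$ and WSOC coincides with SSOC. Put $\mathcal H=\{H(a)|_S:J^Ta=0\}$.

We use two results on reduced, possibly reducible, projective varieties $X$.

- By [11], $X$ is 2-regular in the sense of Castelnuovo and Mumford if and only if it is a *linearly joined union of varieties of minimal degree*. This means that each component has degree one more than its codimension in its span. In addition, the components can be ordered so that each meets the union of its predecessors in the intersection of the two spans. This use of "2-regular" is unrelated to that of Section 3.3.
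- Suppose that $X$ lies in no hyperplane and its real points are Zariski dense. By [9], $X$ is 2-regular if and only if every quadratic form nonnegative on $X(\mathbb R)$ is a positive semidefinite form plus a form vanishing on $X$.

**Theorem 3.5.** *Assume (A), $p=0$ and $S\neq\{0\}$. Let $X$ be the Zariski closure of the directions of $T_1$ in the complex projective space of $S$. The origin is qualified if and only if (K) and the following hold:*

1. *$X$ lies in no hyperplane and is a linearly joined union of varieties of minimal degree;*
2. *$T_1\cup-T_1$ is the real cone over $X(\mathbb R)$;*
3. *$\mathcal H$ is the space of all real quadratic forms on $S$ vanishing on $X$.*

*Proof.* Here (2) is an equality. So $(J^Ty,W)\in N_2$ if and only if $W\preceq H(y)$ on $T_1$. Hence (P$_S$) says that every form on $S$ that is nonnegative on $T_1$ is a positive semidefinite form plus an element of $\mathcal H$. Items 1–3 imply this by the two quoted results.

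Conversely, let the origin be qualified. By Theorem 3.2, $T_1$ spans $S$. The elements of $\mathcal H$ vanish on $T_1$. If a form vanishes on $T_1$, so does the positive semidefinite part of its decomposition, which is therefore zero. This proves item 3.

Let $d\in S$ be a unit vector outside $T_1\cup-T_1$. For small $\varepsilon>0$, the form $(1-\varepsilon)\|x\|^2-\langle d,x\rangle^2$ is nonnegative on $T_1$ and negative at $d$. By its decomposition it is nonnegative on $X(\mathbb R)$. This proves item 2. Item 1 now follows from the quoted results. □

For instance, describe the $k\times l$ matrices of rank at most one, $k,l\ge2$, by their $2\times2$ minors. Guignard's CQ and items 2 and 3 hold at the zero matrix. The variety $X$ is a Segre variety of degree $\binom{k+l-2}{k-1}$ and codimension $(k-1)(l-1)$. So the zero matrix is qualified exactly when $\min\{k,l\}=2$.

| Property | Hypothesis | Necessary and sufficient condition |
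|---|---|---|
| WSOC-qualified | (A) | (K), $S$ spanned, $\mathcal T_S=\mathcal L_S$ |
| SSOC-qualified | (A) | (K), every $F$ spanned, $\mathcal T_F=\mathcal L_F$ for every $F$ |
| Robustly WSOC-qualified | $S\ne\{0\}$ | (R1)–(R3) for $S$ |
| Robustly SSOC-qualified | none | (R1)–(R3) for every $F$ |

Table 1: Characterizations for $C^2$ constraints.

## 4 Conclusions

For constraints with Lipschitz Hessians, the validity of WSOC or SSOC for all objectives is decided by the first-order property (K) and by first- and second-order tangent sets. No error bound on the feasible set is needed. Two features have no first-order counterpart. The dual cone may fail to be closed, which is the reason for the spanning condition. Also, qualification forces the existence of enough parabolic feasible sequences, which makes an Abadie-type equality necessary.

When (A) fails, Theorem 3.1 is still exact, but the conditions of Theorems 3.2 and 3.3 are only sufficient. We make no claim that the conditions can be checked efficiently.

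## A Proof of Lemma 2.2

Write $Y_F$ as a linear image of an orthant and decompose into basic solutions and recession directions. This shows that every $y\in Y_F$ has the form $y=\hat y+a$, with $\hat y\in Y_F$, $a\in\mathcal A$ and $\|\hat y\|\le C\|J^Ty\|$ for a fixed $C$. It therefore suffices to prove that

$$\{W:\ W\preceq H(a)\text{ on }G\text{ for some }a\in\mathcal A\}$$

is closed.

Let the $N$ columns of $V$ be the generators of $G$. Let $\mathrm{COP}$ and $\mathcal N$ be the cones of copositive and of entrywise nonnegative matrices in $\mathrm{Sym}(N)$. The set above is the preimage of $\mathcal M+\mathrm{COP}$ under $W\mapsto-V^TWV$, where

$$\mathcal M=\{-V^TH(a)V:a\in\mathcal A\}+\mathcal N.$$

The cone $\mathcal M$ is polyhedral. Its elements have nonnegative diagonals because $T_1\subseteq D$.

Put $E_{ij}=e_ie_j^T+e_je_i^T$. Let $E$ be the set of pairs $\{i,j\}$, $i\ne j$, with $-E_{ij}\in\mathcal M$, and let $U\subseteq\mathcal M$ be the span of the corresponding $E_{ij}$. We claim that $\mathrm{COP}+U$ equals the closed cone

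$$\mathcal C=\{B:\ Bs^2\ge0\text{ for all }s\ge0\text{ whose support contains no pair of }E\}.$$

This is the copositive completion theorem of [15], and the following proof uses the classical Motzkin–Straus argument. The inclusion $\mathrm{COP}+U\subseteq\mathcal C$ is clear. For $B\in\mathcal C$ and large $\tau$, the form $B+\tau\sum_EE_{ij}$ is negative at $e_i-e_j$ for all $\{i,j\}\in E$. So the support of a minimizer of this form on the simplex contains no pair of $E$, and the minimum is nonnegative.

Now let $M\in\mathcal M\cap-\mathcal C$. Its diagonal vanishes, and hence $M_{ij}\le0$ for $\{i,j\}\notin E$. If one such entry were negative, adding elements of $\mathcal N$ and $U$ would give $M_{ij}E_{ij}\in\mathcal M$, contrary to the definition of $E$. Thus $\mathcal M\cap-\mathcal C=U$ is a subspace. By [19, Corollary 9.1.3], the cone $\mathcal M+\mathrm{COP}=\mathcal M+\mathcal C$ is closed. □

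## B Proof of Lemma 2.3

Describe $D\cap F$ by finitely many inequalities $p_\ell\le0$, consisting of linear inequalities defining $F$ and the inequalities $H(a^\ell)u^2\le0$. The set $\Delta_F$ is semialgebraic. By stratification [10, Chapter 9], we may shrink $O$ to a smooth submanifold of the sphere that is still relatively open in $\Delta_F$. We may also assume that each $p_\ell$ is either negative on $O$ or identically zero there. In the second case call $p_\ell$ *active*.

Fix $d\in O$. Call $\nu$ a normal at $d$ if it is orthogonal to $d$ and to the tangent space of $O$ at $d$. For such $\nu$ we have $|\langle\nu,u\rangle|\le C\|u-d\|^2$ for $u\in\Delta_F$ near $d$. By symmetry and compactness, for large $\rho$ the form

$$Qu^2=\langle\nu,u\rangle\langle d,u\rangle-\rho\big(\|u\|^2-\langle d,u\rangle^2\big)$$

is nonpositive on $\Delta_F$. It vanishes at $d$, and its gradient there is $\nu$.

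By (4), $Q\preceq H(a)$ on $F$ for some $a\in\mathcal A$. Since $H(a)d^2\le0=Qd^2$, we have $H(a)d^2=0$, and $d$ minimizes $H(a)-Q$ over $F$. In particular, $a$ is a combination of active generators only. The KKT conditions for this linearly constrained minimum express $\nu$ as a nonnegative combination of the active gradients $\nabla p_\ell(d)$. Therefore

$$\max_{\ell\text{ active}}\langle\nabla p_\ell(d),\nu\rangle>0\qquad\text{for every normal }\nu\neq0\text{ at }d.$$

If there are no nonzero normals, then $O$ contains a neighborhood of $d$ in the sphere and (5) is trivial. Otherwise, compactness and continuity give $\eta>0$ such that

$$\max_{\ell\text{ active}}\langle\nabla p_\ell(v),\nu\rangle\ge2\eta\|\nu\|$$

for all $v\in O$ near $d$ and all normals $\nu$ at $v$.

Let $u$ be a unit vector near $d$, and let $v$ be a nearest point of $\Delta_F$. Then $v\in O$, and $u-v$ is orthogonal to the tangent space at $v$. Since $\langle u-v,v\rangle=-\frac12\|u-v\|^2$, the vector $u-v$ is within $\frac12\|u-v\|^2$ of a normal at $v$. The active $p_\ell$ vanish at $v$, so for $u$ close enough to $d$,

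$$\max_\ell p_\ell(u)\ge\eta\|u-v\|.$$

Each linear $p_\ell(u)$ is at most a constant times $\operatorname{dist}(u,F)$, and (5) follows. □
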